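\documentclass{article}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\def\PP{{\mathbb P}}
\def\sM{{\mathsf M}}
\def\cK{{\mathcal K}}
\def\rd{{\rm d}}
\def\one{{\mathbf 1}}
\def\deq{\triangleq}

\begin{document}

\title{Optimal Information-Maximizing Feedback Communication over a Horizon:
Exact Distortion for the Gaussian Channel and Exact Exponents for the Binary Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source is sent through $n$ uses of a channel with feedback. We minimize the final distortion jointly over all $n$ encoding functions, subject to the mutual information between the source and the outputs being maximal.
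For the power-constrained Gaussian channel and any real source with a continuous distribution function, we solve this problem exactly: posterior matching is optimal for every $n$ and every convex loss of the estimation error. If the source has finite variance, posterior matching is also the only minimizer of the MMSE, up to sign changes. Under a regularity condition on the source, the information constraint asymptotically multiplies the MMSE by an explicit factor, which is $e/\sqrt3$ for a uniform source.
For discrete channels with positive transition probabilities, and sources on $[0,1]^d$ with a density bounded above and away from zero, we give a single-letter upper bound on the excess-distortion exponent of all information-maximizing encoders. Posterior matching meets it at every positive rate below capacity on the binary symmetric channel, and at rates near capacity on $k$-ary symmetric channels. For the binary symmetric channel this also gives the best MMSE exponent of such encoders in every dimension.
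\end{abstract}

\section{Introduction}
The posterior matching scheme of Shayevitz and Feder \cite{pm} unifies the Schalkwijk--Kailath scheme for the additive white Gaussian noise (AWGN) channel \cite{sk} and the Horstein scheme for the binary symmetric channel (BSC) \cite{horstein}. It maximizes the mutual information between the source and the channel outputs, but so do many other encoders. Xu \cite{xu} recently proposed to treat information maximization as a regularizer, and to minimize the MMSE among the encoders that achieve it. For a class of symmetric discrete channels, he showed that posterior matching solves the \emph{greedy} form of this problem, in which the past is fixed and only the next step is optimized. Two questions remain. Can an encoder that plans ahead do better at the end of the transmission? And how much distortion does the regularization cost?

We study the problem in which all $n$ encoding functions are optimized together.
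For the AWGN channel and any real source with a continuous distribution function, we show that planning gains nothing. Posterior matching is exactly optimal, at every horizon and for every convex loss (Theorem~\ref{th:suff}). For a source of finite variance, minimizing the MMSE at the last step alone forces the encoder to be posterior matching, up to signs, at every earlier step (Theorem~\ref{th:nece}).

For discrete channels with positive transition probabilities, and sources on $[0,1]^d$ with a density bounded above and away from zero, our results concern exponents. We bound the excess-distortion exponent of every information-maximizing encoder by a single-letter expression (Theorem~\ref{th:conv}). Posterior matching attains the bound at all positive rates below capacity on the BSC, and near capacity on $k$-ary symmetric channels. The optimal MMSE exponent follows in every dimension for the BSC, and in all sufficiently high dimensions for $k$-ary symmetric channels (Theorem~\ref{th:dmc}).

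These results also measure the cost of the regularization. Over the AWGN channel, for sources satisfying a regularity condition, unregularized encoders asymptotically attain the Shannon lower bound with a single source sample, while regularized encoders miss it by an explicit factor (Theorem~\ref{th:cost}). Over a noisy $k$-ary symmetric channel the cost is exponential. At every positive rate below capacity, information-maximizing feedback encoders have a smaller excess-distortion exponent than a random block code that uses no feedback.

Earlier exact results over a horizon rely on a match between source, channel and loss that makes the data processing bound tight. This is the case for Gaussian sources under squared error \cite{elias,sb}, for the matched systems of \cite{gr}, and for the entropy loss \cite{jfs}. Theorem~\ref{th:suff} requires no such match. For non-Gaussian sources, \cite{takeuchi} maximizes mutual information over encoders that are linear in the source, and \cite{kpv} treats long source blocks. Exponential upper bounds on the error of the Horstein scheme and its variants appear in \cite{bz,wfh}.

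Our Gaussian argument extends Borell's noise stability inequality \cite{borell,mn} to a sequence of adaptive encodings. It is close in spirit to Eldan's martingale proof of that inequality \cite{eldan}, and it uses propagation of convexity as in the comparison of option prices \cite{ejs}. Our discrete converse starts from the idea of the Poor--Verd\'u bound \cite{pv}. For symmetric channels, the resulting exponent is that of the dependence-testing achievability bound in \cite{ppv}.

\section{Problem statements}
The source $W$ takes values in $\R^d$. An encoder is a sequence of measurable functions $(\varphi_t)_{t=1}^n$. At step $t$ it sends $X_t=\varphi_t(W,Y^{t-1})$ through a memoryless channel $P_{Y|X}$ and observes the output $Y_t$. The channel is either a discrete memoryless channel (DMC) with finite alphabets, or the AWGN channel $Y_t=X_t+Z_t$ with standard normal noise. In the latter case all encoders must satisfy $\sum_{t=1}^n\E[X_t^2]\le nP$.

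Logarithms are natural. We write $C>0$ for the capacity, and $P_X^*$, $P_Y^*$ for capacity-achieving input and output distributions. For the AWGN channel these are $C=\frac12\log(1+P)$, $\mathcal N(0,P)$ and $\mathcal N(0,1+P)$. The posterior distribution of $W$ given $Y^t$ is denoted by $\pi_t$. When $d=1$, its cumulative distribution function (CDF) is denoted by $F_t$.

Let $\sM_n$ be the set of \emph{information-maximizing} encoders, those with $I(W;Y^n)=nC$. We consider two problems.
\begin{itemize}[leftmargin=*]
\item Average distortion over a horizon

Given a loss function $\ell$, find
\begin{align}
\inf_{(\varphi_t)\in\sM_n}\ \inf_{\psi}\ \E[\ell(W-\psi(Y^n))], \label{eq:avg}
\end{align}
where $\psi$ ranges over decoders. For $\ell(e)=\|e\|_2^2$, the inner infimum is $\mmse(W|Y^n)$.

\item Excess distortion over a horizon

Given a rate $0<R<C$, find
\begin{align}
\epsilon_n(R)\deq\inf_{(\varphi_t)\in\sM_n}\ \inf_{\psi}\ \PP\big[\|W-\psi(Y^n)\|_\infty>e^{-nR/d}\big]. \label{eq:excess}
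\end{align}
\end{itemize}

We use the following form of the characterization of $\sM_n$ in \cite{xu}.
\begin{lemma}\label{lm:iid}
If $X_t$ has conditional distribution $P_X^*$ given $Y^{t-1}$ for every $t\le n$, then the encoder is in $\sM_n$. For every encoder in $\sM_n$, the outputs are i.i.d.\ with distribution $P_Y^*$. Over the AWGN channel, every encoder in $\sM_n$ also has $X_t\sim\mathcal N(0,P)$ conditionally on $Y^{t-1}$.
\end{lemma}
\begin{proof}
By the chain rule,
\begin{align}
I(W;Y^n)+D\big(P_{Y^n}\|(P_Y^*)^{\otimes n}\big)=\sum_{t=1}^n\E\big[D(P_{Y|X=X_t}\|P_Y^*)\big]\le nC .
\end{align}
The inequality holds because $D(P_{Y|X=x}\|P_Y^*)$ is at most $C$ for a DMC, and equals $C+\frac{x^2-P}{2(1+P)}$ for the AWGN channel. It is an equality when each $X_t\sim P_X^*$. This gives the first two claims. For the third, divide the conditional characteristic function of $Y_t$ given $Y^{t-1}$ by that of $Z_t$.
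\end{proof}

For a real source with a continuous CDF, the posterior matching scheme is
\begin{align}
X_t=F_X^{*-1}(F_{t-1}(W)), \label{eq:pm}
\end{align}
where $F_X^{*-1}$ is the quantile function of $P_X^*$. The posterior is absolutely continuous with respect to $P_W$, so $F_{t-1}$ is continuous and $F_{t-1}(W)$ is uniform given $Y^{t-1}$. Hence this scheme belongs to $\sM_n$ for every $n$.

\section{Optimal encoder for the Gaussian channel}
Throughout this section, the channel is the AWGN channel and $W$ is real with a continuous CDF $F_W$. Let $\Phi$ and $\phi$ be the standard normal CDF and density, and let $Z$ denote a standard normal variable. Define
\begin{align}
G\deq\Phi^{-1}(F_W(W)),\qquad T\deq F_W^{-1}\circ\Phi,\qquad \sigma_t\deq e^{-tC},\qquad \rho_t\deq\sqrt{1-\sigma_t^2}.
\end{align}
Then $G$ is standard normal, $T$ is strictly increasing, and $W=T(G)$ almost surely.

Posterior matching is the Schalkwijk--Kailath scheme applied to $G$ \cite{pm}. Starting from $\hat G_0=0$, it reads
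\begin{align}
X_t=\sqrt P\,\frac{G-\hat G_{t-1}}{\sigma_{t-1}},\qquad \hat G_t=\hat G_{t-1}+\rho_1\sigma_tY_t , \label{eq:sk}
\end{align}
and the posterior of $G$ given $Y^t$ is $\mathcal N(\hat G_t,\sigma_t^2)$. For $t\ge1$, the variable $H_t\deq\hat G_t/\rho_t$ is standard normal and has correlation $\rho_t$ with $G$. For $a,b\in[0,1]$, define in this system
\begin{align}
\Gamma_t(a,b)\deq\PP[\Phi(G)\le a,\ \Phi(H_t)\le b],\qquad
\Pi_t(a)\deq\Phi\Big(\frac{\Phi^{-1}(a)-\hat G_t}{\sigma_t}\Big).
\end{align}
Thus $\Pi_t(a)$ is the posterior probability of $\{\Phi(G)\le a\}$, and $\Gamma_t(a,b)=\E[\Pi_t(a)\one\{\Phi(H_t)\le b\}]$. Since $\Pi_t(a)$ is decreasing in $H_t$,
\begin{align}
\Gamma_t(a,b)=\min_{0\le c\le 1}\big\{cb+\E[(\Pi_t(a)-c)_+]\big\}. \label{eq:dual}
\end{align}
By \eqref{eq:sk}, $(\Pi_t(a))_{t\ge0}$ is a homogeneous Markov chain started at $a$, with transition operator
\begin{align}
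\cK f(a)\deq\E\Big[f\Big(\Phi\Big(\frac{\Phi^{-1}(a)-\rho_1Z}{\sigma_1}\Big)\Big)\Big].
\end{align}

\subsection{Sufficiency}
We will show that no encoder in $\sM_n$ spreads the posterior probability of any event more than this chain does. For one step we use Borell's inequality \cite{borell} in the following form, with its equality case \cite[Theorems 1.2 and 1.3]{mn}. If $X\sim\mathcal N(0,P)$, $Y=X+Z$ with $Z$ independent of $X$, and $g,g':\R\to[0,1]$ are measurable, then
\begin{align}
\E[\Gamma_1(g(X),g'(Y))]\le\Gamma_1(\E[g(X)],\E[g'(Y)]). \label{eq:borell}
\end{align}
If equality holds and both means lie in $(0,1)$, then, up to null sets, either both functions are $\Phi$ composed with an affine function, or both are indicators of half-lines.

\begin{lemma}\label{lm:one}
Let $X\sim\mathcal N(0,P)$, let $A$ be an event of probability $a\in(0,1)$, and let $Y=X+Z$ with $Z$ independent of $(X,\one_A)$. For every convex $f\in C^1[0,1]$,
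\begin{align}
\E[f(\PP[A|Y])]\le\cK f(a). \label{eq:one}
\end{align}
If $f$ is strictly convex and equality holds, then $A$ coincides almost surely with $\{\varepsilon X\le\sqrt P\,\Phi^{-1}(a)\}$ for some $\varepsilon\in\{-1,1\}$.
\end{lemma}
\begin{proof}
Put $M=\PP[A|Y]$ and $g(X)=\PP[A|X]$. For $c\in(0,1)$, put $g'(Y)=\one\{M>c\}$ and $b=\PP[M>c]$. As $\Gamma_1(u,1)=u$ and $\Gamma_1(u,0)=0$,
\begin{align}
\E[(M-c)_+]=\E[\Gamma_1(g(X),g'(Y))]-cb\le\Gamma_1(a,b)-cb\le\E[(\Pi_1(a)-c)_+], \label{eq:call}
\end{align}
where the inequalities follow from \eqref{eq:borell} and \eqref{eq:dual}. Both $M$ and $\Pi_1(a)$ have mean $a$, and $f(u)=f(0)+f'(0)u+\int_0^1(u-c)_+\,\rd f'(c)$. This proves \eqref{eq:one}.

If $f$ is strictly convex, the measure $\rd f'$ has full support. The two ends of \eqref{eq:call} are continuous in $c$, so equality in \eqref{eq:one} makes them equal for every $c$. Then $M$ has the distribution of $\Pi_1(a)$, so $0<b<1$, and equality holds in \eqref{eq:borell}. Since $g'$ is a nonconstant indicator, $g$ must be the indicator of a half-line. That half-line has probability $a$, which gives the claim.
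\end{proof}

The next lemma is the reason why a greedy step is also best for the future.
\begin{lemma}\label{lm:convex}
If $f\in C^1[0,1]$ is convex, then $\cK f\in C^1[0,1]$ is convex. If $f$ is strictly convex, so is $\cK f$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_1$ and $\sigma=\sigma_1$. We have
\begin{align}
\frac{\rd}{\rd x}\cK f(\Phi(x))
&=\int f'\Big(\Phi\Big(\frac{x-\rho h}{\sigma}\Big)\Big)\,\phi\Big(\frac{x-\rho h}{\sigma}\Big)\phi(h)\,\frac{\rd h}{\sigma}
=\phi(x)\int f'(\Phi(\sigma x+\rho z))\,\phi(z)\,\rd z ,
\end{align}
where the second equality follows from the substitution $h=\rho x-\sigma z$ and the identity $(\sigma x+\rho z)^2+(\rho x-\sigma z)^2=x^2+z^2$. Hence
\begin{align}
(\cK f)'(\Phi(x))=\E[f'(\Phi(\sigma x+\rho Z))].
\end{align}
This is nondecreasing in $x$, and strictly increasing when $f'$ is. Continuity of $\cK f$ and of its derivative at $0$ and $1$ follows from dominated convergence.
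\end{proof}

Together, the two lemmas give Borell's inequality in the presence of feedback.
\begin{lemma}\label{lm:adaptive}
Take an encoder in $\sM_n$ and a Borel set $A$ with $P_W(A)=a$. For every convex $f\in C^1[0,1]$, the sequence
\begin{align}
(\cK^{n-t}f)(\pi_t(A)),\qquad t=0,\ldots,n, \label{eq:super}
\end{align}
is a supermartingale. For every event $B$ of probability $b$ determined by $Y^n$,
\begin{align}
\PP[\{W\in A\}\cap B]\le\Gamma_n(a,b). \label{eq:adaptive}
\end{align}
\end{lemma}
\begin{proof}
The cases $a\in\{0,1\}$ are trivial. Otherwise $0<\pi_t(A)<1$, since the channel density is positive. By Lemma~\ref{lm:iid}, we may apply Lemma~\ref{lm:one} conditionally on $Y^{t-1}$, with the input $X_t$ and the event $\{W\in A\}$. We use the function $\cK^{n-t}f$, which is convex by Lemma~\ref{lm:convex}. This proves the first claim.

In particular, $\E[f(\pi_n(A))]\le\cK^nf(a)=\E[f(\Pi_n(a))]$. By uniform approximation, this also holds for $f(u)=(u-c)_+$. Therefore
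\begin{align}
\E[\pi_n(A)\one_B]\le cb+\E[(\pi_n(A)-c)_+]\le cb+\E[(\Pi_n(a)-c)_+],
\end{align}
and \eqref{eq:adaptive} follows from \eqref{eq:dual}.
\end{proof}

We pass from events to losses by a classical comparison of distributions with fixed marginals \cite{css}.
\begin{theorem}\label{th:suff}
Consider the AWGN channel and a real source with a continuous CDF. For every $n\ge1$ and every convex $\ell:\R\to[0,\infty)$ with $\ell(0)=0$, posterior matching achieves the infimum over $\sM_n$ in \eqref{eq:avg}. If $\E[W^2]<\infty$ and $T_j$ are the coefficients of $T$ in the orthonormal Hermite basis, then
\begin{align}
\min_{\sM_n}\mmse(W|Y^n)=\sum_{j\ge1}T_j^2\Big(1-\big(1-(1+P)^{-n}\big)^j\Big). \label{eq:value}
\end{align}
\end{theorem}
\begin{proof}
Take any encoder in $\sM_n$ and any estimate $\hat W=\psi(Y^n)$, with CDF $\hat F$. In the posterior matching system, use the estimate $\hat W^*\deq\hat F^{-1}(\Phi(H_n))$. The pairs $(W,\hat W)$ and $(W,\hat W^*)$ have the same marginals, and \eqref{eq:adaptive} gives
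\begin{align}
\PP[W\le s,\hat W\le s']\le\Gamma_n(F_W(s),\hat F(s'))=\PP[W\le s,\hat W^*\le s'] \label{eq:concord}
\end{align}
for all $s,s'$. For $c\ge0$,
\begin{align}
\E[(W-\hat W-c)_+]&=\int\big(\hat F(s-c)-\PP[W\le s,\hat W\le s-c]\big)\,\rd s,\\
\E[(\hat W-W-c)_+]&=\int\big(F_W(s-c)-\PP[W\le s-c,\hat W\le s]\big)\,\rd s .
\end{align}
By \eqref{eq:concord}, neither quantity increases when $\hat W$ is replaced by $\hat W^*$. The loss $\ell(e)$ is an integral of the functions $(e-c)_+$ and $(-e-c)_+$, $c\ge0$, against nonnegative measures. Hence
\begin{align}
\E[\ell(W-\hat W^*)]\le\E[\ell(W-\hat W)], \label{eq:better}
\end{align}
which proves optimality. Under posterior matching, $\E[W|Y^n]=\E[T(G)|H_n]$. As a function of $H_n$, this has Hermite coefficients $\rho_n^jT_j$, which gives \eqref{eq:value}.
\end{proof}

For example, if $W$ is uniform on $[0,1]$, then $T=\Phi$ and the minimum in \eqref{eq:value} equals
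\begin{align}
\frac1{12}-\frac1{2\pi}\arcsin\frac{1-(1+P)^{-n}}{2}.
\end{align}
By Lemma~\ref{lm:iid}, the first $t$ steps of an encoder in $\sM_n$ form an encoder in $\sM_t$. Posterior matching therefore minimizes the distortions at all times $t\le n$ simultaneously.

\subsection{Necessity}
\begin{theorem}\label{th:nece}
Consider the AWGN channel and a real source with a continuous CDF and finite variance. An encoder in $\sM_n$ minimizes $\mmse(W|Y^n)$ over $\sM_n$ if and only if, almost surely,
\begin{align}
X_t=\varepsilon_t(Y^{t-1})\,\sqrt P\,\Phi^{-1}(F_{t-1}(W)),\qquad t=1,\ldots,n, \label{eq:signs}
\end{align}
for some functions $\varepsilon_t$ with values in $\{-1,1\}$.
\end{theorem}
\begin{proof}
Under \eqref{eq:signs}, the posterior of $G$ is $\mathcal N(\hat G_t,\sigma_t^2)$, where $\hat G_t$ follows \eqref{eq:sk} with $\varepsilon_tY_t$ in place of $Y_t$. The MMSE is thus the same as for posterior matching.

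Conversely, take an optimal encoder, let $\hat W=\E[W|Y^n]$, and define $\hat W^*$ as in the proof of Theorem~\ref{th:suff}. Then \eqref{eq:better} is an equality for the squared loss, and $\hat W^*$ is an optimal estimate in the posterior matching system. Thus $\hat W^*=\E[T(G)|H_n]$, a strictly increasing function of $H_n$.

The pairs $(W,\hat W)$ and $(W,\hat W^*)$ now have equal marginals and equal covariances. By Hoeffding's formula, the difference of the covariances is the integral over $(s,s')$ of the gap in \eqref{eq:concord}. The gap is nonnegative and right-continuous, so it vanishes, and the two pairs have the same distribution. For $A=(-\infty,s]$ with $a=F_W(s)\in(0,1)$, Jensen's inequality gives
\begin{align}
\E[\pi_n(A)^2]\ge\E\big[\PP[W\in A|\hat W]^2\big]=\E\big[\PP[W\in A|\hat W^*]^2\big]=\E[\Pi_n(a)^2].
\end{align}
Hence the supermartingale \eqref{eq:super} with $f(u)=u^2$ is a martingale.

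Each $\cK^{n-t}f$ is strictly convex, so the equality case of Lemma~\ref{lm:one} applies at every step. For almost every value of $Y^{t-1}$ and every rational $s$ with $0<F_W(s)<1$, there is a sign $\varepsilon$ such that, conditionally almost surely,
\begin{align}
\{W\le s\}=\big\{\Phi(\varepsilon X_t/\sqrt P)\le F_{t-1}(s)\big\}.
\end{align}
These events are nested in $s$, whereas oppositely oriented half-lines are not nested, even up to Gaussian null sets. So $\varepsilon$ does not depend on $s$. The values $F_{t-1}(s)$ are dense in $[0,1]$, and $\{W\le s\}=\{F_{t-1}(W)\le F_{t-1}(s)\}$ almost surely. It follows that $\Phi(\varepsilon X_t/\sqrt P)=F_{t-1}(W)$, which is \eqref{eq:signs}.
\end{proof}

\subsection{Cost of information maximization}
We now compare $\sM_n$ with the set of all encoders that satisfy the power constraint.
\begin{theorem}\label{th:cost}
Consider the AWGN channel. Suppose that the real source $W$ has a density, and that $T$ is locally absolutely continuous with $\E[T'(G)^2]<\infty$. Then, with $h(W)$ the differential entropy,
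\begin{align}
\lim_{n\to\infty}e^{2nC}\min_{\sM_n}\mmse(W|Y^n)&=\E[T'(G)^2], \label{eq:reg}\\
\lim_{n\to\infty}e^{2nC}\inf_{\text{\rm all encoders}}\mmse(W|Y^n)&=\exp\E[\log T'(G)^2]=\frac{e^{2h(W)}}{2\pi e}. \label{eq:unreg}
\end{align}
\end{theorem}
\begin{proof}
The assumptions give $\E[W^2]<\infty$ and $\sum_jjT_j^2=\E[T'(G)^2]$. Since $(1-\rho_n^{2j})/\sigma_n^2$ increases to $j$, \eqref{eq:reg} follows from \eqref{eq:value}.

A change of variables gives $p_W(T(x))T'(x)=\phi(x)$ almost everywhere. Hence $h(W)=h(G)+\E[\log T'(G)]$, which is the second equality in \eqref{eq:unreg}. Every encoder has $I(W;Y^n)\le nC$, so the Shannon lower bound gives $\mmse(W|Y^n)\ge e^{2h(W)-2nC}/(2\pi e)$.

For the matching upper bound, fix $m\ge1$ and $\eta>0$, and use posterior matching for $m$ steps. By the Gaussian Poincar\'e inequality,
\begin{align}
{\rm Var}(W|Y^m)\le\sigma_m^2v,\qquad v\deq\max\{\eta,\ \E[T'(G)^2|Y^m]\}.
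\end{align}
In the remaining $N=n-m$ steps, use the $Y^m$-dependent power $P'$ defined by
\begin{align}
1+P'=(1+P)\,\frac{v^{1/N}}{\E[v^{1/N}]}.
\end{align}
We have $\E[P']=P$. For large $N$ we also have $P'>0$, because $v\ge\eta$ and $\E[v^{1/N}]\to1$.

Starting from the estimate $\E[W|Y^m]$, run the linear scheme of \cite{elias} conditionally on $Y^m$: send the current error scaled to power $P'$, and correct the estimate by the best linear function of the new output. Each step divides the conditional mean squared error by $1+P'$, whatever the distribution of the error. The final mean squared error is therefore at most
\begin{align}
\sigma_m^2\,\E\big[v(1+P')^{-N}\big]=e^{-2nC}\big(\E[v^{1/N}]\big)^N .
\end{align}
As $n\to\infty$, the last factor tends to $\exp\E[\log v]$. As $m\to\infty$, $\E[T'(G)^2|Y^m]\to T'(G)^2$ in $L^1$ by martingale convergence, since $\hat G_m\to G$. Hence $\E[\log v]\to\E[\log\max\{\eta,T'(G)^2\}]$. Letting $\eta\downarrow0$ completes the proof.
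\end{proof}

By Jensen's inequality, the two limits agree only for Gaussian sources. For the uniform source they are $1/(2\pi\sqrt3)$ and $1/(2\pi e)$, so the regularization costs a factor $e/\sqrt3$, about $1.96$ dB.

\section{Optimal exponents for discrete channels}
Throughout this section, $P_{Y|X}$ is a DMC with input alphabet $\{1,\ldots,k\}$ and positive transition probabilities. For $r\in[0,1]$ and $R\ge0$, define
\begin{align}
\Lambda_x(r)&\deq-\log\sum_yP_{Y|X}(y|x)^{1-r}P_Y^*(y)^r,\qquad \Lambda(r)\deq\max_x\Lambda_x(r),\\
E^*(R)&\deq\max_{0\le r\le1}\{\Lambda(r)-rR\}.
\end{align}
Also let $\kappa\deq\max_{x,y}|\log(P_{Y|X}(y|x)/P_Y^*(y))|$, which lies in $(0,\infty)$.

For an encoder in $\sM_n$ and a set $A$ with $P_W(A)>0$, Bayes' rule and Lemma~\ref{lm:iid} give
\begin{align}
\frac{\pi_t(A)}{\pi_{t-1}(A)}=\frac{q_t(Y_t)}{P_Y^*(Y_t)}\in[e^{-\kappa},e^{\kappa}], \label{eq:bayes}
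\end{align}
where $q_t(y)\deq\PP[Y_t=y\,|\,W\in A,Y^{t-1}]$ is a mixture of the rows of the channel. The denominator in \eqref{eq:bayes} is the same for all information-maximizing encoders. This is what limits their reliability.

\subsection{Converse}
\begin{lemma}\label{lm:block}
Take an encoder in $\sM_n$, a set $A$ with $P_W(A)>0$, and times $t\le t+m\le n$. Then $L\deq\pi_{t+m}(A)/\pi_t(A)$ satisfies, for every value of $Y^t$,
\begin{align}
\E\big[\min\{L,e^{mR}\}\,\big|\,Y^t\big]\ge\exp\big(-mE^*(R)-\kappa\sqrt m\big).
\end{align}
\end{lemma}
\begin{proof}
For a mixture $q$ of the rows and a distribution $\nu$ on the outputs, let $\mu(\nu,q)=\sum_y\nu(y)\log(q(y)/P_Y^*(y))$. We have
\begin{align}
\min_\nu\big\{D(\nu\|q)+(\mu(\nu,q)-R)_+\big\}
&=\max_{0\le r\le1}\min_\nu\big\{D(\nu\|q)+r(\mu(\nu,q)-R)\big\}\nonumber\\
&=\max_{0\le r\le1}\Big\{-\log\sum_yq(y)^{1-r}P_Y^*(y)^r-rR\Big\}\le E^*(R), \label{eq:minimax}
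\end{align}
by the minimax theorem, the Gibbs variational formula, and the concavity of $u\mapsto u^{1-r}$.

Fix $Y^t$. Let $\nu_s$ be the minimizer in \eqref{eq:minimax} for $q=q_s$, and let $\tilde\E$ denote expectation when each $Y_s$, $t<s\le t+m$, is drawn from $\nu_s$ given the past. Since $\min\{L,e^{mR}\}=Le^{-(\log L-mR)_+}$, a change of measure using \eqref{eq:bayes} and Jensen's inequality give
\begin{align}
-\log\E\big[\min\{L,e^{mR}\}\,\big|\,Y^t\big]\le\tilde\E\Big[\sum_sD(\nu_s\|q_s)+(\log L-mR)_+\Big].
\end{align}
Under the new law, $\log L-\sum_s\mu(\nu_s,q_s)$ is a sum of $m$ martingale differences, each of variance at most $\kappa^2$. Hence
\begin{align}
\tilde\E[(\log L-mR)_+]\le\tilde\E\Big[\sum_s(\mu(\nu_s,q_s)-R)_+\Big]+\kappa\sqrt m ,
\end{align}
and \eqref{eq:minimax} completes the proof.
\end{proof}

Lemma~\ref{lm:block} limits how reliably the decoder can identify the cell of a fixed partition that contains $W$. This does not yet bound the distortion, because the posterior could concentrate on the boundary between two cells. We handle this by surrounding each cell with a buffer, and moving the boundary inside the buffer as the outputs arrive.

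\begin{theorem}\label{th:conv}
Consider a DMC with positive transition probabilities, and a source on $[0,1]^d$ with a density bounded above and away from zero. For every $0<R<C$,
\begin{align}
\epsilon_n(R)\ge\exp\big(-nE^*(R)-O(n^{2/3})\big).
\end{align}
\end{theorem}
\begin{proof}
Fix an encoder in $\sM_n$. None of the constants or thresholds on $n$ below depends on this choice. Let $\delta=e^{-nR/d}$, $J=\lceil n^{1/3}\rceil$ and $m=\lceil n^{2/3}\rceil$. Choose times $0=t_0\le\cdots\le t_J=n$ with gaps at most $m$.

The unit cube contains $e^{nR-O(J)}$ disjoint open cubes of side $2^{J+3}\delta$. Fix one of them. For $z\in[0,1]$, let $B(z)$ be the concentric open cube of half-side $2^{J+1}\delta(1+z)$, so that $B(1)$ is the fixed cube.

\emph{Moving the boundary.} We construct $z_j$, a function of $Y^{t_j}$, such that $A_j\deq B(z_j)$ and $A_j^+\deq B(z_j+2^{-j})$ satisfy
\begin{align}
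A_j\subset A_{j+1}\subset A_{j+1}^+\subset A_j^+,\qquad \pi_{t_j}(A_j^+)\le e^{2\kappa m}\pi_{t_j}(A_j). \label{eq:nest}
\end{align}
For large $n$, the density bounds allow $z_0=0$. Given $z_j$, \eqref{eq:bayes} shows that $\pi_{t_{j+1}}(A_j^+)/\pi_{t_{j+1}}(A_j)\le e^{4\kappa m}$. This ratio is the product of the corresponding ratios for the two halves of $[z_j,z_j+2^{-j}]$. At least one half has ratio at most $e^{2\kappa m}$, and we let $z_{j+1}$ be its left endpoint.

\emph{Keeping mass in the cell while the buffer stays light.} Define
\begin{align}
u_j\deq2^{j-J-1},\qquad a_j\deq u_0\,e^{-4\kappa m-R(n-t_j)},\qquad
S_j\deq\min\{\pi_{t_j}(A_j),a_j\}\,\one\{\pi_{t_j}(A_j^+)\le u_j\}.
\end{align}
We claim that
\begin{align}
\E[S_{j+1}|Y^{t_j}]\ge\tfrac12\exp\big(-(t_{j+1}-t_j)E^*(R)-\kappa\sqrt m\big)\,S_j. \label{eq:step}
\end{align}
We may assume $\pi_{t_j}(A_j^+)\le u_j$. The inclusions in \eqref{eq:nest} give
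\begin{align}
S_{j+1}\ge\min\{\pi_{t_{j+1}}(A_j),a_{j+1}\}\,\one\{\pi_{t_{j+1}}(A_j^+)\le2u_j\}. \label{eq:next}
\end{align}
There are two cases.
\begin{enumerate}[leftmargin=*]
\item Suppose $\pi_{t_j}(A_j^+)\le u_je^{-\kappa m}$. By \eqref{eq:bayes}, the indicator in \eqref{eq:next} equals $1$. The minimum is at least $S_j\min\{L,e^{(t_{j+1}-t_j)R}\}$, where $L=\pi_{t_{j+1}}(A_j)/\pi_{t_j}(A_j)$. So \eqref{eq:step} follows from Lemma~\ref{lm:block}.
\item Suppose $\pi_{t_j}(A_j^+)>u_je^{-\kappa m}$. By \eqref{eq:nest} and \eqref{eq:bayes}, $\pi_{t_{j+1}}(A_j)\ge u_je^{-4\kappa m}\ge a_{j+1}$. The minimum in \eqref{eq:next} is then $a_{j+1}\ge S_j$. Posterior probabilities are martingales, so by Markov's inequality the indicator equals $1$ with conditional probability at least $1/2$. As $E^*(R)\ge0$, \eqref{eq:step} follows.
\end{enumerate}
For large $n$, the density bounds give $\pi_0(A_0^+)\le u_0$ and $\pi_0(A_0)\ge a_0$, so $S_0=a_0$. Iterating \eqref{eq:step} and using $u_J=1/2$, we get
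\begin{align}
\PP\big[W\in A_J,\ \pi_n(A_J^+)\le\tfrac12\big]\ge\E[S_J]\ge\exp\big(-nR-nE^*(R)-O(n^{2/3})\big). \label{eq:cube}
\end{align}

\emph{Passing to the distortion.} Call a point \emph{light} if the closed $\|\cdot\|_\infty$-ball of radius $2\delta$ around it has $\pi_n$-probability at most $1/2$. The half-sides of $A_J$ and $A_J^+$ differ by $2\delta$, so $W$ is light on the event in \eqref{eq:cube}. Summing over the disjoint cubes,
\begin{align}
\PP[W\text{ is light}]\ge\exp\big(-nE^*(R)-O(n^{2/3})\big).
\end{align}
Given $Y^n$ and a decoder $\psi$, let $D$ be the closed ball of radius $\delta$ around $\psi(Y^n)$. If $\pi_n(D)\le1/2$, the conditional probability of $W\notin D$ is at least $1/2$. If $\pi_n(D)>1/2$, no point of $D$ is light. In both cases $\PP[W\notin D|Y^n]\ge\frac12\PP[W\text{ is light}|Y^n]$. Taking expectations completes the proof.
\end{proof}

\subsection{Achievability}
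We now impose three further conditions on the channel, the first two of which are also used in \cite{xu}:
\begin{enumerate}[label=(S\arabic*)]
\item the rows of $P_{Y|X}$ are linearly independent, that is, the channel is input-identifiable;
\item $P_X^*$ is uniform on $\{1,\ldots,k\}$;
\item $\Lambda_x$ does not depend on $x$.
\end{enumerate}
They hold for $k$-ary symmetric channels of positive capacity. Under these conditions $\Lambda$ is strictly concave, with $\Lambda(0)=\Lambda(1)=0$ and $\Lambda'(0)=C$. Let $r^*\in(0,1)$ be its maximizer.

We first control the posterior CDF at a fixed point, in the spirit of \cite{bz,wfh}.
\begin{lemma}\label{lm:threshold}
Under {\rm(S1)--(S3)}, there are $\gamma>0$ and a function $V$ on $[0,1]$ with $\min\{u,1-u\}\le V(u)\le1$, both depending only on the channel, such that posterior matching satisfies
\begin{align}
\E[V(F_{t+1}(s))|Y^t]\le e^{-\gamma}V(F_t(s))\qquad\text{for all $t$ and all $s\in[-\infty,\infty]$}.
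\end{align}
If $k=2$, one can take $\gamma=\Lambda(r^*)$.
\end{lemma}
\begin{proof}
Write $u=F_t(s)$. Both choices of $V$ below vanish at $0$ and $1$, so we may assume $0<u<1$.

For $k=2$, take $V(u)=\min\{u,1-u\}^{1-r^*}$. The side of $s$ with the smaller posterior probability is mapped to a single input. By \eqref{eq:bayes}, the $(1-r^*)$th power of its probability is multiplied in expectation by $e^{-\Lambda(r^*)}$, which gives the claim.

For general $k$, take $V(u)=\sqrt{u(1-u)}$. Let $U$ be uniform on $[0,1]$. Let $q_u^-$ and $q_u^+$ be the output distributions for the input $\lceil kU\rceil$ given $U\le u$ and $U>u$, respectively. By \eqref{eq:bayes},
\begin{align}
\E[V(F_{t+1}(s))|Y^t]=V(u)\sum_y\sqrt{q_u^-(y)q_u^+(y)}.
\end{align}
The two conditional input distributions extend continuously to $u\in[0,1]$, and they give different probabilities to the input $1$ for every such $u$. By (S1), $q_u^-\ne q_u^+$. The sum is thus continuous and less than $1$ on $[0,1]$, and we let $e^{-\gamma}$ be its maximum.
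\end{proof}

The next lemma combines two effects. Intervals that are mapped to a single input are resolved at the rate $\Lambda(r)$, and intervals with substantial posterior probability are controlled through their endpoints.
\begin{lemma}\label{lm:cells}
Assume {\rm(S1)--(S3)}, and let $0<r<1$ and $\lambda<\min\{\Lambda(r),\gamma\}$. There is a constant $K$ such that, for every real source with a continuous CDF, every partition of $\R$ into $N$ intervals $I$, and every $n$, posterior matching satisfies
\begin{align}
\E\Big[\sum_I\pi_n(I)(1-\pi_n(I))\Big]\le KN^re^{-\lambda n}.
\end{align}
\end{lemma}
\begin{proof}
Put $\theta=1-r$, and let $\eta\in(0,1)$ and $K\ge4$ be chosen later. For an interval $I$ with endpoints $s\le s'$, write $p=\pi_t(I)$ and $v=V(F_t(s))+V(F_t(s'))\le2$. Define
\begin{align}
\Psi_t\deq\sum_I\min\big\{Kp^\theta,\ p^{\theta\eta}v^{1-\eta}\big\}.
\end{align}
If $F_t(s)$ and $F_t(s')$ lie on the same side of $1/2$, then $p\le v$. Otherwise $1-p\le v$. Hence $p(1-p)\le\min\{p^\theta,v\}$. Together with concavity, this gives
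\begin{align}
\Psi_t\ge\sum_I\pi_t(I)(1-\pi_t(I)),\qquad \Psi_0\le KN^r. \label{eq:psi}
\end{align}

We bound each term of $\Psi_{t+1}$ by the expression that attains its minimum at time $t$. By Jensen's inequality, $p^\theta$ never increases in conditional expectation. There are three cases.
\begin{enumerate}[leftmargin=*]
\item The second expression attains the minimum. By H\"older's inequality and Lemma~\ref{lm:threshold}, the term is multiplied in expectation by at most $e^{-\gamma(1-\eta)}$.
\item The first expression attains the minimum, and $I$ is mapped to a single input up to a null set. By \eqref{eq:bayes} and (S3), the factor is at most $e^{-\Lambda(r)}$.
\item The first expression attains the minimum, and $F_t(s)<i/k<F_t(s')$ for some $1\le i\le k-1$. There are at most $k-1$ such intervals. From $Kp^\theta\le p^{\theta\eta}v^{1-\eta}$ we get $p\le p^\theta\le2/K\le 1/2$. The term, and hence its expected next value, is at most $(2/K)^\eta2^{1-\eta}=2K^{-\eta}$.
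\end{enumerate}
If an interval $I$ of the third kind exists, every other interval lies on one side of $I$. All intervals then have posterior probability at most $1-1/k$, and \eqref{eq:psi} gives $\Psi_t\ge1/k$. The third case therefore contributes at most $2k^2K^{-\eta}\Psi_t$, and
\begin{align}
\E[\Psi_{t+1}|Y^t]\le\big(\max\{e^{-\Lambda(r)},e^{-\gamma(1-\eta)}\}+2k^2K^{-\eta}\big)\Psi_t .
\end{align}
Choose $\eta$ small and then $K$ large, so that the factor is at most $e^{-\lambda}$. The claim follows from \eqref{eq:psi}.
\end{proof}

For a source with a density on $[0,1]^d$, posterior matching will mean the scheme \eqref{eq:pm} applied to the real number obtained by interleaving the binary digits of the coordinates of $W$. This encoder belongs to $\sM_n$ by Lemma~\ref{lm:iid}, and it depends on neither $n$ nor $R$. Define
\begin{align}
r_0\deq\max\{r\in[0,r^*]:\Lambda(r)\le\gamma\}>0,\qquad R_0\deq\Lambda'(r_0)<C .
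\end{align}
For $k=2$ we take $\gamma=\Lambda(r^*)$, so that $r_0=r^*$ and $R_0=0$. Theorem~\ref{th:conv} and Lemma~\ref{lm:cells} now determine the optimal exponents.

\begin{theorem}\label{th:dmc}
Consider a DMC with positive transition probabilities that satisfies {\rm(S1)--(S3)}, and a source on $[0,1]^d$ with a density bounded above and away from zero.
\begin{enumerate}[leftmargin=*]
\item For $R_0<R<C$,
\begin{align}
\lim_{n\to\infty}-\frac1n\log\epsilon_n(R)=E^*(R). \label{eq:rel}
\end{align}
\item If $\min\{2/d,r^*\}\le r_0$, then
\begin{align}
\lim_{n\to\infty}-\frac1n\log\inf_{\sM_n}\mmse(W|Y^n)=\Lambda(\min\{2/d,r^*\}). \label{eq:mmse_exp}
\end{align}
\end{enumerate}
Posterior matching attains both exponents. If $k=2$, then \eqref{eq:rel} holds for all $0<R<C$, and \eqref{eq:mmse_exp} holds for all $d\ge1$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:conv} bounds the exponent in \eqref{eq:rel} from above. Every encoder in $\sM_n$ has $\mmse(W|Y^n)\ge e^{-2nR/d}\epsilon_n(R)$, so the exponent in \eqref{eq:mmse_exp} is at most $2R/d+E^*(R)$ for every $0<R<C$. If $2/d<r^*$, the choice $R=\Lambda'(2/d)$ gives $\Lambda(2/d)$. Otherwise, letting $R\downarrow0$ gives $\Lambda(r^*)$.

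For achievability, use posterior matching, and let $W'$ be drawn from $\pi_n$ independently of $W$ given $Y^n$. Up to null sets, interleaving maps the dyadic cubes of side $2^{-j}$ to $2^{jd}$ intervals. For $0<r\le r_0$ and $\lambda<\Lambda(r)$, Lemma~\ref{lm:cells} bounds the probability that $W$ and $W'$ lie in different cubes. Hence
\begin{align}
\PP[\|W-W'\|_\infty>2^{-j}]\le K2^{jdr}e^{-\lambda n}\qquad\text{for all }j,n. \label{eq:copy}
\end{align}

For \eqref{eq:rel}, take $j=\lceil nR/(d\log2)\rceil$ and the $r\in(0,r_0)$ with $\Lambda'(r)=R$, and let $\lambda\uparrow\Lambda(r)$. The randomized estimate $W'$ then attains the exponent $\Lambda(r)-rR=E^*(R)$, and the best deterministic decoder does at least as well.

For \eqref{eq:mmse_exp}, take $r<\min\{2/d,r^*\}$. By \eqref{eq:copy},
\begin{align}
\mmse(W|Y^n)=\tfrac12\E[\|W-W'\|_2^2]\le2d\sum_{j\ge1}4^{-j}\,\PP[\|W-W'\|_\infty>2^{-j}]\le2dKe^{-\lambda n}\sum_{j\ge1}2^{j(dr-2)},
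\end{align}
and the series converges. Let $\lambda\uparrow\Lambda(r)$ and then $r\uparrow\min\{2/d,r^*\}$. This completes the proof.
\end{proof}

For the BSC with crossover probability $p\in(0,1/2)$, Theorem~\ref{th:dmc} applies at all rates $0<R<C$ and in all dimensions, with
\begin{align}
\Lambda(r)=r\log2-\log\big(p^{1-r}+(1-p)^{1-r}\big).
\end{align}
For $k\ge3$, the theorem does not cover rates $R\le R_0$.

Finally, we compare with unregularized encoders on a $k$-ary symmetric channel with positive transition probabilities. Fix $0<R<C$ and let $f(r)=\Lambda(r)-rR$. Quantize $W$ to at most $e^{nR}$ cubes of half-side $e^{-nR/d}$, and send the index with a random block code. Gallager's function for this channel is $E_0(\rho)=(1+\rho)\Lambda(\rho/(1+\rho))$, so the random coding bound \cite{gallager} gives the excess-distortion exponent
\begin{align}
\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}=\max_{0\le r\le1/2}\frac{f(r)}{1-r}.
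\end{align}
This is strictly larger than $E^*(R)=f(\bar r)>0$, where $\bar r\in(0,1)$ maximizes $f$. The claim is immediate if $\bar r\le1/2$, and otherwise concavity gives $2f(1/2)\ge f(\bar r)/\bar r>f(\bar r)$. By Theorem~\ref{th:conv}, exact information maximization on these channels thus increases the optimal excess-distortion probability by an exponential factor, at every positive rate below capacity.

\end{document}
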